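# A CHARACTERIZATION OF THE CLOSED CONTROL SETS FOR WHICH PONTRYAGIN'S PRINCIPLE HOLDS IN PARABOLIC BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of semilinear parabolic equations under a state constraint of finite codimension and mixed integral constraints. Casas, Raymond and Zidani proved an integral Pontryagin principle in which finitely many integral control constraints carry no multiplier. We show that a closed set of controls in $L^\sigma$ admits such a principle for all data if and only if its image under every finite-dimensional integral functional of growth $\sigma$ has convex closure. For every other closed set we determine exactly which comparison controls remain valid for all data. The criterion holds, without constraint qualification, for closed convex constraints on the law of the control, or on integrals along the fibres of finitely many pairwise transversal maps. For state-dependent constraints along such fibres we prove a pointwise principle with integrable multipliers, assuming bounded constraint functions with equicontinuous state derivatives, uniform transversality and a Slater-type condition.

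**Key words.** Pontryagin's principle, semilinear parabolic equations, state constraints, mixed constraints, Lyapunov's convexity theorem.

**AMS subject classifications.** 49K20, 35K20, 28B05

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded and open, with Lipschitz boundary $\Gamma$. Fix $T>0$, $q>N/2+1$ and $\sigma>N+1$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and write $\xi=(s,t)$ for points of $\Sigma$. A control $v\in\mathcal U=L^\sigma(\Sigma;\mathbb R^r)$ acts on the system

$$\partial_ty+Ay+f(x,t,y)=0\ \text{in }Q,\qquad \partial_{n_A}y+g(\xi,y,v)=0\ \text{on }\Sigma,\qquad y(0)=y_0\in C(\overline\Omega).\tag{1.1}$$

We impose the constraints

$$\Phi(y)\in\mathcal C,\qquad \int_\Sigma\Psi(\xi,y,v)\,d\xi\in K,\tag{1.2}$$

and, given a closed set $V_{ad}\subset\mathcal U$, we consider

$$(P)\qquad \inf\{J(y,v)\mid v\in V_{ad},\ (y,v)\text{ satisfies (1.1), (1.2)}\},$$

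$$J(y,v)=\int_QF(x,t,y)\,dx\,dt+\int_\Sigma G(\xi,y,v)\,d\xi+\int_\Omega L(x,y(T))\,dx.$$

Let $V$ be a measurable multifunction from $\Sigma$ to $\mathbb R^r$ with nonempty closed values, and let $\widetilde V_{ad}=\{v\in\mathcal U\mid v(\xi)\in V(\xi)\text{ a.e.}\}$. Casas, Raymond and Zidani [3, Theorem 2.1] treat subsets $V_{ad}$ of $\widetilde V_{ad}$ defined by finitely many integral equalities and inequalities. They prove that an optimal control minimizes the integrated Hamiltonian over $V_{ad}$. The constraints defining $V_{ad}$ receive no multiplier, so they play no part in the nontriviality condition.

We determine the exact range of this principle. With each closed $V_{ad}$ we associate a subset, its *centres*. The Pontryagin inequality holds against every centre (Theorem 2.1). Against any other control it fails for some problem (Theorem 2.2).

Every control is a centre for a class of sets much larger than that of [3] (Theorem 2.3). This class includes rearrangement classes, and sets defined by two continua of constraints such as

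$$\int_\Gamma h_1(s,t,v)\,ds=0\ \text{ for a.e. }t,\qquad \int_0^Th_2(s,t,v)\,dt\le0\ \text{ for a.e. }s.\tag{1.3}$$

Finitely many further families, along transversal curved fibres, may be added. No convexity or differentiability in $v$ is needed, and no constraint qualification. Under additional boundedness and regularity assumptions, Theorem 2.4 allows such constraints to depend on $y$ and gives integrable multipliers for them.

Approximate convexity is a classical sufficient condition for maximum principles. It appears in Gamkrelidze's quasiconvex families [7] and Warga's abundant sets [17], where the approximating controls must depend continuously on the weights of the mixture. We use closedness instead, through the penalization scheme of [3, 10] based on Ekeland's principle [5]; abstract versions of that scheme are in [6, 12]. Infinite-dimensional integral constraints are treated in [15] on saturated measure spaces, which excludes $\Sigma$. Convex constraints that are pointwise in time and integral in space are studied in [2]. Regularity of multipliers for other mixed constraints in distributed systems is studied in [4, 13].

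Constraints like (1.3) require a Lyapunov theorem for several conditional expectations at once (Theorem 4.2). For two coordinate projections, results of this kind go back to Romanovsky and Sudakov [14]. For finitely many linear projections without weights, see [8]. To our knowledge, the characterization in Theorems 2.1–2.2, the weighted Lyapunov theorem for three or more nonlinear maps, and Theorem 2.4 are new.

Section 3 collects the facts we need about the equations. Section 4 constructs the perturbations, and Section 5 proves the optimality conditions and their converse.

## 2. Main results

### 2.1. Assumptions

Below, $C_0\le0$ is a constant and $\eta:\mathbb R^+\to\mathbb R^+$ is nondecreasing.

**(A1)** $Ay=-\sum_iD_i\big(\sum_ja_{ij}D_jy+a_iy\big)+\sum_ib_iD_iy$, where the matrix $(a_{ij})$ is measurable, bounded and uniformly elliptic on $Q$, and $a_i,b_i\in L^{2q}(Q)$.

**(A2)** The functions $f,F,L$ are measurable, and of class $C^1$ in $y$. For some $M_1\in L^q(Q)$, $M_2\in L^1(Q)$ and $M_3\in L^1(\Omega)$,

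$$|f(\cdot,0)|\le M_1,\quad C_0\le f'_y\le M_1\eta(|y|),\quad |F|+|F'_y|\le M_2\eta(|y|),\quad |L|+|L'_y|\le M_3\eta(|y|).$$

**(A3)** The functions $g,G$ and the $\mathbb R^m$-valued function $\Psi$ are differentiable in $y$. They and their $y$-derivatives are measurable in $\xi$ and continuous in $(y,v)$. For some $M_4\in L^\sigma(\Sigma)$,

$$|g(\xi,0,v)|\le (M_4+|v|)\eta(0),\qquad C_0\le g'_y\le(M_4+|v|)\eta(|y|),$$

$$|G|+|G'_y|+|\Psi|+|\Psi'_y|\le(M_4+|v|)^\sigma\eta(|y|).$$

**(A4)** $\Phi$ is a $C^1$ map from $C(\overline Q)$ into a Banach space $Z$. The sets $K\subset\mathbb R^m$ and $\mathcal C\subset Z$ are closed and convex. The set $\mathcal C$ has finite codimension, that is, it contains a ball of a closed affine subspace of finite codimension.

These assumptions follow from those of [3], where several of the growth exponents must be strictly smaller than $\sigma$.

### 2.2. Statement of the main result

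Let $\mathcal F$ be the space of Carathéodory functions $\varphi:\Sigma\times\mathbb R^r\to\mathbb R$ such that $|\varphi(\xi,v)|\le M(\xi)+C|v|^\sigma$ for some $M\in L^1(\Sigma)$ and some constant $C$. For $\varphi\in\mathcal F^n$ put

$$I_\varphi(v)=\int_\Sigma\varphi(\xi,v(\xi))\,d\xi\in\mathbb R^n.$$

**Definition.** A control $w\in V_{ad}$ is a *centre* of $V_{ad}$ if, for all $n$ and all $\varphi\in\mathcal F^n$, the closure of $I_\varphi(V_{ad})$ is star-shaped with respect to $I_\varphi(w)$. We call $V_{ad}$ a *Lyapunov set* if all these closures are convex, or equivalently if all its elements are centres.

A *local solution* is a feasible pair that is optimal among feasible pairs whose controls lie in some $L^\sigma$-neighbourhood of its control. The normal cone of convex analysis is denoted by $N_K$. We set

$$\mathcal H(\xi,y,v,p,\nu,\lambda)=\nu G(\xi,y,v)-p\,g(\xi,y,v)+\lambda\cdot\Psi(\xi,y,v),\qquad H_\Sigma=\int_\Sigma\mathcal H\,d\xi.$$

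**Theorem 2.1.** *Assume (A1)–(A4). Let $V_{ad}\subset\mathcal U$ be closed and let $(\bar y,\bar v)$ be a local solution of $(P)$. There is a nonzero $(\bar\nu,\bar\lambda,\bar\mu)\in\mathbb R\times\mathbb R^m\times Z^*$ with*

$$\bar\nu\ge0,\qquad\bar\lambda\in N_K\Big(\int_\Sigma\Psi(\xi,\bar y,\bar v)\,d\xi\Big),\qquad\bar\mu\in N_{\mathcal C}(\Phi(\bar y)),\tag{2.1}$$

*such that the solution $\bar p$, in the sense of Section 3.2, of*

$$\begin{cases}-\partial_t\bar p+A^*\bar p+f'_y(\cdot,\bar y)\bar p=\bar\nu F'_y(\cdot,\bar y)+[\Phi'(\bar y)^*\bar\mu]|_Q,\\ \partial_{n_{A^*}}\bar p+g'_y(\cdot,\bar y,\bar v)\bar p=\bar\nu G'_y(\cdot,\bar y,\bar v)+\bar\lambda\cdot\Psi'_y(\cdot,\bar y,\bar v)+[\Phi'(\bar y)^*\bar\mu]|_\Sigma,\\ \bar p(T)=\bar\nu L'_y(\cdot,\bar y(T))+[\Phi'(\bar y)^*\bar\mu]|_{\overline\Omega\times\{T\}}\end{cases}\tag{2.2}$$

*satisfies*

$$H_\Sigma(\bar y,\bar v,\bar p,\bar\nu,\bar\lambda)\le H_\Sigma(\bar y,w,\bar p,\bar\nu,\bar\lambda)\tag{2.3}$$

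*for every centre $w$ of $V_{ad}$. In particular, if $V_{ad}$ is a Lyapunov set, then*

$$H_\Sigma(\bar y,\bar v,\bar p,\bar\nu,\bar\lambda)=\min_{w\in V_{ad}}H_\Sigma(\bar y,w,\bar p,\bar\nu,\bar\lambda).\tag{2.4}$$

Very simple problems suffice for the converse. In a *model problem*, $f=0$, $y_0=0$, and $g=-\gamma(\xi,v)$ with $\gamma\in\mathcal F$ bounded. The cost is $\frac12\|y-y_d\|^2_{L^2(Q)}+I_G(v)$, with $y_d\in C(\overline Q)$ and $0\le G\in\mathcal F$. The constraints (1.2) are absent ($m=0$, $Z=\{0\}$), so nontriviality forces $\bar\nu=1$ after scaling.

**Theorem 2.2.** *Fix $A$ satisfying (A1) and a closed set $V_{ad}\subset\mathcal U$. If $w\in V_{ad}$ is not a centre, then some model problem has a global solution at which (2.3) fails for $w$. Hence the principle (2.4) is valid for all data satisfying (A2)–(A4) if and only if $V_{ad}$ is a Lyapunov set.*

For example, let $r=1$ and let $V_{ad}$ be the set of constant controls. It is convex and is defined by countably many linear integral equalities. Its image under $\varphi=(v,v^2)$ is a parabola, so it has no centre. Thus finitely many constraints cannot simply be replaced by countably many in [3].

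### 2.3. Pontryagin's principles for continua of constraints

Equip $\Sigma$ with the probability $\mathbb P=d\xi/|\Sigma|$. Let $\tau_1,\dots,\tau_{j_0}$, $j_0\ge2$, be Borel maps from $\Sigma$ into Euclidean spaces. Denote by $\mathbb P_j$ the law of $\tau_j$ and by $\mathbb E_j$ the conditional expectation given $\tau_j$.

The family is *transversal* if each $\mathbb P_j$ is atomless and, for $i\ne j$, the law of $(\tau_i,\tau_j)$ has a density $\kappa_{ij}$ with respect to $\mathbb P_i\otimes\mathbb P_j$. It is *uniformly transversal* if, in addition, these densities are bounded.

The pair $\tau_1=t$, $\tau_2=s$ is uniformly transversal, and $\mathbb E_1,\mathbb E_2$ are then the averages over $\Gamma$ and over $(0,T)$. By the coarea formula, real Lipschitz functions on $\Sigma$ whose differentials are pairwise linearly independent a.e. form a transversal family.

**Theorem 2.3.** *The following are closed Lyapunov sets. Under (A1)–(A4), the principle (2.4) therefore holds for them at every local solution of $(P)$.*

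*(a) $\{v\in\widetilde V_{ad}\mid(\mathbb E_jh(\cdot,v))_{j\le j_0}\in\mathcal B\}$, where $(\tau_j)$ is transversal, $h\in\mathcal F^n$, and $\mathcal B\subset L^1(\Sigma;\mathbb R^{nj_0})$ is closed and convex.*

*(b) $\{v\in\mathcal U\mid\text{the law of }v\text{ belongs to }\mathcal L\}$, where $\mathcal L$ is a convex, narrowly closed set of probabilities on $\mathbb R^r$.*

Since $\int\mathbb E_jh=\int h$, case (a) contains the control sets of [3], as well as (1.3). So [3, Theorem 2.1] is a special case. For local solutions, the minimum is taken over all of $V_{ad}$, and not only over a ball as in [3, Corollary 2.2].

Next, let $(\widetilde P)$ be problem $(P)$ with $V_{ad}=\widetilde V_{ad}$ and with the additional mixed constraints

$$\mathbb E_j\Theta_j(\cdot,y,v)\in K_j\quad\text{a.e.},\qquad j=1,\dots,j_0.$$

**(A5)** The family $(\tau_j)$ is uniformly transversal, and the sets $K_j\subset\mathbb R^{m_j}$ are closed and convex. The functions $\Theta_j,\Theta'_{jy}$ are measurable in $\xi$ and continuous in $(y,v)$. On each set $\{(\xi,y,v)\mid |y|\le R,\ v\in V(\xi)\}$ they are bounded, and $\Theta'_{jy}$ has a modulus of continuity in $y$ independent of $(\xi,v)$.

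**(R)** There are $\delta>0$ and finitely many $w_l\in\widetilde V_{ad}$ such that, for each $j$ and a.e. on $\Sigma$,

$$\{e\in\mathbb R^{m_j}\mid|e|\le\delta\}\subset K_j-\operatorname{co}_l\{\mathbb E_j\Theta_j(\cdot,\bar y,w_l)\}.$$

In (R) the state is frozen and each family is tested separately. For inequality constraints, it suffices that for each $j$ some $w\in\widetilde V_{ad}$ satisfies $\mathbb E_j\Theta_j(\cdot,\bar y,w)\le-\delta$ componentwise. This $w$ may violate all the other constraints.

**Theorem 2.4.** *Assume (A1)–(A5), and let $(\bar y,\bar v)$ be a local solution of $(\widetilde P)$ satisfying (R). There exist $\bar\nu,\bar\lambda,\bar\mu$ and $\tau_j$-measurable functions $\bar\beta_j\in L^1(\Sigma;\mathbb R^{m_j})$, not all zero, such that (2.1) holds and, for a.e. $\xi\in\Sigma$,*

$$\bar\beta_j(\xi)\in N_{K_j}\big(\mathbb E_j\Theta_j(\cdot,\bar y,\bar v)(\xi)\big),$$

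$$\bar v(\xi)\in\operatorname*{argmin}_{u\in V(\xi)}\Big\{\mathcal H(\xi,\bar y(\xi),u,\bar p(\xi),\bar\nu,\bar\lambda)+\sum_j\bar\beta_j(\xi)\cdot\Theta_j(\xi,\bar y(\xi),u)\Big\}.$$

*Here $\bar p$ solves (2.2) with $\sum_j\bar\beta_j\cdot\Theta'_{jy}(\cdot,\bar y,\bar v)$ added to the right-hand side of the boundary condition.*

This extends [3, Corollary 2.3]. As in [3], the conditions are of Fritz John type, and we do not claim that $\bar\nu>0$.

## 3. State and adjoint equations

### 3.1. State equation

Call $(a,b)\in L^q(Q)\times L^\sigma(\Sigma)$ *admissible* if $a,b\ge C_0$. We use the following results of [3, Section 3]. For admissible $(a,b)$ and $N+1<\bar\sigma\le\sigma$, the problem

$$\partial_tz+Az+az=\phi\in L^q(Q),\qquad\partial_{n_A}z+bz=\psi\in L^{\bar\sigma}(\Sigma),\qquad z(0)=z_0\in C(\overline\Omega)$$

has a unique weak solution in $L^2(0,T;H^1(\Omega))\cap C(\overline Q)$, and

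$$\|z\|_\infty\le C(\|\phi\|_q+\|\psi\|_{\bar\sigma}+\|z_0\|_\infty),\tag{3.1}$$

with $C$ independent of $(a,b)$. Equation (1.1) has a unique solution $y_v$ in the same space, and $\|y_v\|_\infty\le C(1+\|v\|_\sigma)$.

Write $z=S_{a,b}\psi$ when $\phi=0$ and $z_0=0$. Applying (3.1) to a difference of two solutions gives

$$\|S_{a,b}\psi-S_{a',b'}\psi\|_\infty\le C(\|a-a'\|_q+\|b-b'\|_\sigma)\,\|S_{a',b'}\psi\|_\infty.\tag{3.2}$$

A *mixture* is a finite convex combination $\pi=\sum_l\alpha_l\delta_{v_l}$ with $v_l\in\mathcal U$. We identify $v$ with $\delta_v$ and extend integrands affinely, so that $g(\xi,y,\pi)=\sum_l\alpha_lg(\xi,y,v_l(\xi))$. This nonlinearity again satisfies (A3), and so it defines a state $y_\pi$. Subtracting two equations gives

$$y_{\pi'}-y_\pi=S_{a,b}\big[g(\cdot,y_\pi,\pi)-g(\cdot,y_\pi,\pi')\big],\tag{3.3}$$

where $a$ and $b$ are the means of $f'_y(\cdot,y)$ and $g'_y(\cdot,y,\pi')$ over the segment from $y_\pi$ to $y_{\pi'}$. In particular, $v\mapsto y_v$ is continuous from $\mathcal U$ to $C(\overline Q)$.

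### 3.2. Adjoint equation

Let $(a,b)$ be admissible and let $\mathfrak m$ be a Radon measure on $\overline Q$. By [3, Section 3.2], the problem

$$-\partial_tp+A^*p+ap=\mathfrak m|_Q,\qquad\partial_{n_{A^*}}p+bp=\mathfrak m|_\Sigma,\qquad p(T)=\mathfrak m|_{\overline\Omega\times\{T\}}$$

has a unique weak solution $p\in L^1(0,T;W^{1,1}(\Omega))$ satisfying the Green formula

$$\int_Qp\phi+\int_\Sigma p\psi=\int_{\overline Q}z\,d\mathfrak m\tag{3.4}$$

for all $(z,\phi,\psi)$ as above with $z_0=0$. Moreover,

$$\|p\|_{L^{d_1'}(0,T;W^{1,d_2'}(\Omega))}\le C\|\mathfrak m\|\quad\text{for }2<d_1,d_2<\infty\text{ with }\tfrac1{d_1}+\tfrac N{2d_2}<\tfrac12.\tag{3.5}$$

**Lemma 3.1.** *Let $(a_n,b_n)$ be admissible and bounded in $L^q\times L^\sigma$, and let $\psi_n\rightharpoonup0$ in $L^\sigma(\Sigma)$. Then $S_{a_n,b_n}\psi_n\to0$ uniformly. In particular, each $S_{a,b}:L^\sigma(\Sigma)\to C(\overline Q)$ is compact.*

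*Proof.* By (3.2) we may assume $a_n=b_n=0$. Let $\mathcal P$ be the set of adjoint states for $a=b=0$ and $\mathfrak m=\phi\,dx\,dt$, where $\phi\in C_c^\infty(Q)$ and $\|\phi\|_1\le1$. By (3.4),

$$\|S_{0,0}\psi\|_\infty=\sup_{p\in\mathcal P}\int_\Sigma p\psi.$$

It therefore suffices to prove that the traces of $\mathcal P$ are relatively compact in $L^{\sigma'}(\Sigma)$.

Put $\theta=(2q)'>1$. By (3.5) with $d_1=d_2=2q$, the set $\mathcal P$ is bounded in $L^\theta(0,T;W^{1,\theta}(\Omega))$. Hence $a_iD_ip$ and $b_ip$ are bounded in $L^1(Q)$, and the equation bounds $\partial_tp$ in $L^1(0,T;C^1(\overline\Omega)^*)$. By the Aubin–Lions–Simon theorem [16, Corollary 4], $\mathcal P$ is relatively compact in $L^\theta(Q)$. The inequality

$$\|p\|_{L^\theta(\Gamma)}\le\varepsilon\|p\|_{W^{1,\theta}(\Omega)}+C_\varepsilon\|p\|_{L^\theta(\Omega)}$$

then makes the traces relatively compact in $L^1(\Sigma)$. By (3.1) and (3.4), they are bounded in $L^{\bar\sigma'}(\Sigma)$ for $N+1<\bar\sigma<\sigma$. Since $\sigma'<\bar\sigma'$, interpolation completes the proof. □

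## 4. Technical results

### 4.1. Metric space of controls

Define

$$d(v,w)=\int_\Sigma\big||v|^{\sigma-1}v-|w|^{\sigma-1}w\big|\,d\xi.$$

The Mazur map $v\mapsto|v|^{\sigma-1}v$ is a homeomorphism of $L^\sigma$ onto $L^1$. Thus $d$ induces the topology of $\mathcal U$, and every closed subset of $\mathcal U$ is complete for $d$. Unlike the norm, $d(\cdot,w)$ has the form $I_\varphi$ with $\varphi\in\mathcal F$.

### 4.2. A Lyapunov theorem for transversal families

Let $(\tau_j)$ be transversal, and let $B\subset\Sigma$ be a measurable set on which $\kappa_{ij}(\tau_i,\tau_j)\le M$ for all $i\ne j$. Testing with nonnegative $\tau_i$-measurable functions shows that

$$\|\mathbb E_i(\chi_B|c|)\|_\infty\le M\int|c|\,d\mathbb P\qquad\text{for }i\ne j\text{ and }\tau_j\text{-measurable }c.\tag{4.1}$$

A bounded operator from a Hilbert space into $L^\infty(\mathbb P)$ is Hilbert–Schmidt as an operator into $L^2(\mathbb P)$. Hence, if $\phi$ is bounded and vanishes outside $B$,

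$$c\mapsto\mathbb E_i(\phi c)\ \text{ is compact from the }\tau_j\text{-measurable functions in }L^2\text{ into }L^2\qquad(i\ne j).\tag{4.2}$$

For a uniformly transversal family one may take $B=\Sigma$.

**Lemma 4.1.** *Let $\phi\in L^1(\Sigma;\mathbb R^n)$ and $\mathbb P(B)>0$. There is a nonzero $u\in L^\infty(\Sigma)$, vanishing outside $B$, such that $\mathbb E_j(u\phi)=0$ for all $j$.*

*Proof.* Take Borel representatives, and shrink $B$ so that $\phi$ and all $\kappa_{ij}(\tau_i,\tau_j)$ are bounded on it.

*Step 1. Removal of linear relations.* Start with $\phi^j=\phi$ for every $j$. Suppose that, for some $j$ and some Borel map $c$, we have $c(\tau_j)\ne0$ and $c(\tau_j)\cdot\phi^j=0$ on a subset of $B$ of positive measure. On a smaller set of positive measure, one component of $\phi^j$ is then a combination of the others with bounded $\tau_j$-measurable coefficients. Replace $B$ by that set and delete this component from $\phi^j$.

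After finitely many steps no such relation remains. For bounded $u$ vanishing outside $B$, the equality $\mathbb E_j(u\phi^j)=0$ still implies $\mathbb E_j(u\phi)=0$. If some $\phi^j$ has lost all its components, then $\phi=0$ on $B$ and $u=\chi_B$ works. We exclude this case from now on.

*Step 2. Uniformly invertible Gram matrices.* Let $\mathbb P^{j,x}$ be the conditional probability given $\tau_j=x$, and put

$$\omega_{j,R}(x)=\max_{|c|=1}\int_B(1-R|c\cdot\phi^j|)^+\,d\mathbb P^{j,x}.$$

This decreases as $R\to\infty$, and we claim that its limit is zero $\mathbb P_j$-a.e. Otherwise the limit is at least some $\varepsilon>0$ on a set of positive measure. For $x$ in this set, compactness of the sphere gives a unit vector $c$ with

$$\mathbb P^{j,x}(B\cap\{c\cdot\phi^j=0\})\ge\varepsilon.$$

A measurable selection $c=c(x)$ contradicts Step 1.

Let $\varepsilon=\mathbb P(B)/(4j_0)$, and fix $R$ so that $\mathbb P_j\{\omega_{j,R}>\varepsilon/4\}\le\varepsilon$ for all $j$. Define

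$$B_0=B\cap\bigcap_j\{\omega_{j,R}(\tau_j)\le\varepsilon/4\},\qquad X_j^k=\{x\mid\mathbb P^{j,x}(B_k)<\varepsilon\},$$

$$B_{k+1}=B_k\setminus\bigcup_j\tau_j^{-1}(X_j^k),\qquad B_*=\bigcap_kB_k.$$

The sets $X_j^k$ increase with $k$, and $B_k$ does not meet $\tau_j^{-1}(X_j^{k-1})$, where $X_j^{-1}=\emptyset$. Therefore

$$\mathbb P(B_k\setminus B_{k+1})\le\varepsilon\sum_j\mathbb P_j(X_j^k\setminus X_j^{k-1}).$$

Summing over $k$ gives $\mathbb P(B_*)\ge\mathbb P(B)-2j_0\varepsilon>0$.

Let $x\in\tau_j(B_*)$ and $|c|=1$. Then $\mathbb P^{j,x}(B_*)\ge\varepsilon$, while

$$\mathbb P^{j,x}\big(B\cap\{|c\cdot\phi^j|\le1/(2R)\}\big)\le2\omega_{j,R}(x)\le\varepsilon/2.$$

Consequently

$$\mathsf M_j:=\mathbb E_j(\chi_{B_*}\phi^j\otimes\phi^j)\ge\frac{\varepsilon}{8R^2}\,\mathrm{Id}\quad\text{a.e. on }B_*.$$

We define $\mathsf M_j^{-1}$ to be zero wherever this bound fails.

*Step 3. A closed sum of subspaces.* Extend elements of $L^2(B_*)$ by zero, and put

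$$\Pi_ju=\chi_{B_*}\,\phi^j\cdot\mathsf M_j^{-1}\mathbb E_j(u\phi^j).$$

This is an orthogonal projection of $L^2(B_*)$ with kernel $\{u\mid\mathbb E_j(u\phi^j)=0\}$. It maps bounded functions to bounded functions. For $i\ne j$, (4.1) shows that $\Pi_i\Pi_j$ maps $L^2$ boundedly into $L^\infty$, so it is compact on $L^2$.

Let $H_j$ be the range of $\Pi_j$, and let $\mathcal R:\bigoplus_jH_j\to L^2(B_*)$ be the sum map. Then $\mathcal R^*\mathcal R$ is the identity plus a compact operator, so $\mathcal R$ has closed range. (This use of compactness is familiar from additive regression; see [1].)

*Step 4. The sum is a proper subspace.* Since $\mathbb P_1$ and $\mathbb P_2$ are atomless, there are weakly null sequences $e_k\in L^2(\mathbb P_1)$ and $e'_l\in L^2(\mathbb P_2)$ with values $\pm1$. The functions

$$u_{kl}=\chi_{B_*}e_k(\tau_1)e'_l(\tau_2)$$

all have the same positive norm. By (4.2), $\Pi_2u_{kl}\to0$ as $k\to\infty$, uniformly in $l$. For fixed $k$ and $j\ne2$, (4.2) also gives $\Pi_ju_{kl}\to0$ as $l\to\infty$. Thus $\mathcal R^*$ is not bounded below, and $\mathcal R$ is not onto.

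The range of $\mathcal R$ is closed, so it omits some bounded function $\tilde u$. Write $\tilde u=u+\sum_ju_j$, where $u_j\in H_j$ and $u\ne0$ is orthogonal to every $H_j$. Applying $\Pi_i$ gives

$$u_i=\Pi_i\tilde u-\sum_{j\ne i}\Pi_i\Pi_ju_j\in L^\infty.$$

Hence $u$ is bounded, and it has the required properties. □

**Theorem 4.2.** *Let $(\tau_j)$ be transversal and $\phi\in L^1(\Sigma;\mathbb R^n)$. Let $\alpha_l$ be finitely many nonnegative measurable functions on $\Sigma$ with sum $1$. There is a measurable partition $(E_l)$ of $\Sigma$ such that*

$$\mathbb E_j(\chi_{E_l}\phi)=\mathbb E_j(\alpha_l\phi)\qquad\text{for all }j,l.$$

*Proof.* We use the extreme point argument of Lindenstrauss [11] and Kingman–Robertson [9]. Consider the families $(\theta_l)$ in $L^\infty$ with $\theta_l\ge0$, $\sum_l\theta_l=1$ and $\mathbb E_j(\theta_l\phi)=\mathbb E_j(\alpha_l\phi)$ for all $j,l$. They form a nonempty, convex, weak-star compact set, which has an extreme point.

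Suppose two components of this point exceed some $\varepsilon>0$ on a set $B$ of positive measure. Take $u$ from Lemma 4.1, scaled so that $|u|\le\varepsilon$. Adding $\pm u$ to one component and $\mp u$ to the other contradicts extremality. So the components are the characteristic functions of a partition. □

*Proof of Theorem 2.3.* Both sets are closed, because convergence in $\mathcal U$ implies convergence of $h(\cdot,v)$ in $L^1$ and narrow convergence of the laws. Let $v,w$ belong to the set, let $0<\rho<1$, and let $\varphi$ be a finite family in $\mathcal F$. We must approximate $(1-\rho)I_\varphi(v)+\rho I_\varphi(w)$ by values of $I_\varphi$ on the set.

(a) Apply Theorem 4.2 with weights $1-\rho$ and $\rho$ to

$$\phi=(h(\cdot,v),h(\cdot,w),\varphi(\cdot,v),\varphi(\cdot,w)).$$

The control equal to $v$ on $E_1$ and to $w$ on $E_2$ belongs to the set, since $\mathcal B$ is convex. It attains the desired value exactly.

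(b) Partition $\Sigma$ into finitely many Borel cells of diameter at most $1/n$. Since $\mathbb P$ is atomless, there is a control $u_n$ whose law on each cell is the mixture, with weights $1-\rho$ and $\rho$, of the laws of $v$ and $w$ on that cell. The law of $u_n$ belongs to $\mathcal L$ and is independent of $n$.

The convergence $I_\varphi(u_n)\to(1-\rho)I_\varphi(v)+\rho I_\varphi(w)$ is clear for products $\varphi=\varphi_1(\xi)\varphi_2(u)$ with $\varphi_1\in C(\overline\Sigma)$ and $\varphi_2\in C_0(\mathbb R^r)$. By density it holds for $\varphi\in L^1(\Sigma;C_0(\mathbb R^r))$. It extends to $\mathcal F$ by a cutoff in $u$, since $(|u_n|^\sigma)$ is equi-integrable. □

### 4.3. Existence of diffuse perturbations

We treat $(P)$ and $(\widetilde P)$ together. For $(P)$, all objects indexed by $j$ are to be omitted. For $(\widetilde P)$, every element of $V_{ad}=\widetilde V_{ad}$ is a centre by Theorem 2.3.

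Let $Y_j$ be the space of $\tau_j$-measurable functions in $L^\infty(\Sigma;\mathbb R^{m_j})$. Equip $\mathcal Z=\mathbb R\times\mathbb R^m\times Z\times\prod_jY_j$ with the sum of the norms. For mixtures of elements of $V_{ad}$, define

$$\mathcal G(y,\pi)=\Big(J(y,\pi),\ \int_\Sigma\Psi(\xi,y,\pi)\,d\xi,\ \Phi(y),\ (\mathbb E_j\Theta_j(\cdot,y,\pi))_j\Big),\qquad\widehat{\mathcal G}(\pi)=\mathcal G(y_\pi,\pi).$$

By our assumptions, $\mathcal G(\cdot,v)$ is Fréchet differentiable on $C(\overline Q)$. It is also locally Lipschitz, uniformly for $v$ in bounded subsets of $V_{ad}$. Put

$$z_{v,w}=S_{f'_y(\cdot,y_v),\,g'_y(\cdot,y_v,v)}\big[g(\cdot,y_v,v)-g(\cdot,y_v,w)\big],$$

$$D(v,w)=\mathcal G'_y(y_v,v)z_{v,w}+\mathcal G(y_v,w)-\mathcal G(y_v,v).$$

**Proposition 4.3.** *Let $v\in V_{ad}$, let $\sum_l\alpha_l\delta_{w_l}$ be a mixture of centres, and put $\pi_\rho=(1-\rho)\delta_v+\rho\sum_l\alpha_l\delta_{w_l}$. Then*

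$$\widehat{\mathcal G}(\pi_\rho)=\widehat{\mathcal G}(v)+\rho\sum_l\alpha_lD(v,w_l)+o(\rho)\qquad(\rho\downarrow0).\tag{4.3}$$

*For each $\rho\in(0,1)$ there is a sequence $u_n\in V_{ad}$ with*

$$\widehat{\mathcal G}(u_n)\to\widehat{\mathcal G}(\pi_\rho)\ \text{ in }\mathcal Z,\qquad d(u_n,v)\to\rho\sum_l\alpha_ld(w_l,v).\tag{4.4}$$

*Proof.* Write $y_\rho=y_{\pi_\rho}$. By (3.3),

$$y_\rho-y_v=\rho\,S_{a_\rho,b_\rho}\sum_l\alpha_l\big[g(\cdot,y_v,v)-g(\cdot,y_v,w_l)\big].$$

Thus $y_\rho\to y_v$ uniformly. By dominated convergence, $(a_\rho,b_\rho)$ tends to $(f'_y(\cdot,y_v),g'_y(\cdot,y_v,v))$ in $L^q\times L^\sigma$. Now (3.2) gives $(y_\rho-y_v)/\rho\to\sum_l\alpha_lz_{v,w_l}$ uniformly. Since $\mathcal G$ is affine in $\pi$, (4.3) follows.

Now fix $\rho$. Enumerate as $\varphi_1,\varphi_2,\ldots$ the following elements of $\mathcal F$:

- the integrand of $d(\cdot,v)$;
- $G(\xi,y_\rho,\cdot)$ and the components of $\Psi(\xi,y_\rho,\cdot)$;
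- the functions $e(\xi)g(\xi,y_\rho,\cdot)$, where $e$ runs through a countable set of bounded functions dense in $L^{\sigma'}(\Sigma)$.

A set that is star-shaped with respect to finitely many points contains every convex combination of these points and one further point of the set. Since the $w_l$ are centres, there is therefore $u_n\in V_{ad}$ with

$$|I_{\varphi_i}(u_n)-I_{\varphi_i}(\pi_\rho)|\le1/n\qquad(i\le n).$$

For $(\widetilde P)$ we choose $u_n$ by pasting $v$ and the $w_l$ along a partition from Theorem 4.2. The vector $\phi$ collects the functions $\varphi_i(\cdot,u)$, $i\le n$, and $\Theta_j(\cdot,y_\rho,u)$, for $u=v$ and $u=w_l$. We then have, in addition,

$$\mathbb E_j\Theta_j(\cdot,y_\rho,u_n)=\mathbb E_j\Theta_j(\cdot,y_\rho,\pi_\rho).$$

In both cases the second limit in (4.4) holds, so $(u_n)$ is bounded in $\mathcal U$. Moreover,

$$\mathcal G(y_\rho,u_n)\to\mathcal G(y_\rho,\pi_\rho),\qquad g(\cdot,y_\rho,u_n)\rightharpoonup g(\cdot,y_\rho,\pi_\rho)\ \text{ in }L^\sigma(\Sigma).$$

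By (3.3) and Lemma 3.1, $y_{u_n}\to y_\rho$ uniformly. The uniform Lipschitz property of $\mathcal G(\cdot,u_n)$ gives the first limit in (4.4). □

## 5. Proofs of the Pontryagin principles

### 5.1. Penalized problem

Let $\mathcal K_j=\{e\in Y_j\mid e\in K_j\text{ a.e.}\}$, and set

$$\mathcal K^k=(-\infty,J(\bar y,\bar v)-k^{-2}]\times K\times\mathcal C\times\prod_j\mathcal K_j,\qquad J_k(v)=\operatorname{dist}(\widehat{\mathcal G}(v),\mathcal K^k).$$

The functional $J_k$ is lower semicontinuous on $(V_{ad},d)$. Indeed, the first three components of $\widehat{\mathcal G}$ are continuous. The others are continuous into $L^1$, and $\operatorname{dist}(e,\mathcal K_j)=\operatorname{ess\,sup}_\xi\operatorname{dist}(e(\xi),K_j)$ is lower semicontinuous under $L^1$ convergence.

Since $J_k\ge0$ and $J_k(\bar v)=k^{-2}$, Ekeland's principle gives $v_k\in V_{ad}$ such that

$$d(v_k,\bar v)\le\tfrac1k,\qquad J_k(v_k)\le k^{-2},\qquad J_k(v_k)\le J_k(u)+\tfrac1kd(u,v_k)\quad(u\in V_{ad}).\tag{5.1}$$

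Thus $v_k\to\bar v$ in $\mathcal U$ and $y_k:=y_{v_k}\to\bar y$ uniformly. Local optimality implies $J_k(v_k)>0$ for large $k$, and we consider only such $k$.

Let $\partial_k\subset\mathcal Z^*$ be the subdifferential of $\operatorname{dist}(\cdot,\mathcal K^k)$ at $\widehat{\mathcal G}(v_k)$. It is nonempty, convex and weak-star compact. Its elements have norm $1$, because $\widehat{\mathcal G}(v_k)\notin\mathcal K^k$.

Insert the sequence from (4.4), with $v=v_k$, into (5.1) and let $n\to\infty$. Then divide by $\rho$ and use (4.3). For every mixture of centres we obtain

$$\max_{\zeta\in\partial_k}\sum_l\alpha_l\Big[\langle\zeta,D(v_k,w_l)\rangle+\tfrac1kd(w_l,v_k)\Big]\ge0.$$

By the minimax theorem, for each finite set of centres a single $\zeta\in\partial_k$ makes all the brackets nonnegative. By compactness there is $\zeta_k=(\nu_k,\lambda_k,\mu_k,(\beta_{k,j})_j)\in\partial_k$ with

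$$\|\zeta_k\|=1,\qquad\langle\zeta_k,D(v_k,w)\rangle\ge-\tfrac1kd(w,v_k)\quad\text{for every centre }w.\tag{5.2}$$

The distance to $\mathcal K^k$ is the sum of the distances to its factors, so each component of $\zeta_k$ is a subgradient of the corresponding distance. Hence $\nu_k\ge0$ and

$$\lambda_k\cdot\Big(c-\int_\Sigma\Psi(\xi,y_k,v_k)\,d\xi\Big)\le0,\quad\langle\mu_k,c-\Phi(y_k)\rangle\le0,\quad\langle\beta_{k,j},c-\mathbb E_j\Theta_j(\cdot,y_k,v_k)\rangle\le0\tag{5.3}$$

for all $c$ in $K$, $\mathcal C$ and $\mathcal K_j$, respectively.

From now on, limits in $k$ are taken along a fixed free ultrafilter. Let $\bar\zeta=(\bar\nu,\bar\lambda,\bar\mu,(\bar\beta_j)_j)$ be the weak-star limit of $\zeta_k$.

### 5.2. Proof of Theorem 2.1

*Step 1. Passage to the limit.* By (A2), (A3) and Vitali's theorem, $(f'_y(\cdot,y_k),g'_y(\cdot,y_k,v_k))$ converges in $L^q\times L^\sigma$, and $g(\cdot,y_k,v_k)$ converges in $L^\sigma$. The cost and constraint integrands, together with their $y$-derivatives, converge in $L^1$. With (3.1) and (3.2), this gives $D(v_k,w)\to D(\bar v,w)$ in norm for each $w$.

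Therefore (5.3) yields (2.1), and (5.2) yields $\langle\bar\zeta,D(\bar v,w)\rangle\ge0$ for every centre $w$. System (2.2) is the adjoint problem for the measure $\mathcal G'_y(\bar y,\bar v)^*\bar\zeta$. By (3.4),

$$\langle\bar\zeta,\mathcal G'_y(\bar y,\bar v)z_{\bar v,w}\rangle=\int_\Sigma\bar p\,[g(\xi,\bar y,\bar v)-g(\xi,\bar y,w)]\,d\xi.$$

This proves (2.3).

*Step 2. Nontriviality.* We use the finite codimension argument of [10]. Suppose $\bar\mu=0$. By (A4), $\mathcal C$ contains a set $\{c_0+z\mid z\in Z_0,\ \|z\|\le\varepsilon\}$, where $Z_0$ is a closed subspace of finite codimension. By (5.3),

$$\varepsilon\|\mu_k|_{Z_0}\|\le\langle\mu_k,\Phi(y_k)-c_0\rangle\to0.$$

On a finite-dimensional complement of $Z_0$, weak-star convergence is norm convergence. Hence $\|\mu_k\|\to0$. If also $\bar\nu=0$ and $\bar\lambda=0$, this contradicts $\|\zeta_k\|=1$. □

### 5.3. Proof of Theorem 2.2

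The argument is in the spirit of the nearest-point proofs of Motzkin and Krasnosel'skii for convex and star-shaped sets. Assume that (2.3) holds for $w$ at every global solution of every model problem. We show that $w$ is a centre.

Fix $v\in V_{ad}$ and define

$$\gamma(\xi,u)=\min(1,|u-v(\xi)|),\qquad G_0(\xi,u)=\min(|u-v(\xi)|,|u-w(\xi)|)^\sigma.$$

The state is $y_u=S_{0,0}\gamma(\cdot,u)$, so $y_v=0$. For $0\le\rho\le1$ put

$$J^\rho(u)=\tfrac12\|y_u-\rho y_w\|_{L^2(Q)}^2+I_{G_0}(u),\qquad\iota(\rho)=\inf_{V_{ad}}J^\rho\ge0.$$

*Step 1. The function $\iota$ vanishes.* Let $0\le\rho<\rho'\le1$ and $0<\varepsilon<1$. Ekeland's principle gives $u\in V_{ad}$ with $J^\rho(u)\le\iota(\rho)+\varepsilon$ that minimizes $J^\rho+\varepsilon d(\cdot,u)$ over $V_{ad}$. By Section 4.1, this is a model problem. Since $I_{G_0}(u)\le\iota(\rho)+1$, the distance $d(w,u)$ is bounded independently of $\varepsilon$.

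Put $e=y_u-\rho y_w$. By (3.4) and $I_{G_0}(w)=0$, inequality (2.3) reads

$$I_{G_0}(u)\le\varepsilon d(w,u)+(e,y_w-y_u)_{L^2}=\varepsilon d(w,u)+(1-\rho)(e,y_w)_{L^2}-\|e\|_{L^2}^2.$$

Hence $-(e,y_w)_{L^2}\le\varepsilon d(w,u)/(1-\rho)$. On the other hand,

$$\iota(\rho')\le J^{\rho'}(u)=J^\rho(u)-(\rho'-\rho)(e,y_w)_{L^2}+\tfrac12(\rho'-\rho)^2\|y_w\|_{L^2}^2.$$

Letting $\varepsilon\to0$ gives

$$\iota(\rho')\le\iota(\rho)+\tfrac12(\rho'-\rho)^2\|y_w\|_{L^2}^2.$$

Since $\iota(0)=J^0(v)=0$, summing over finer and finer subdivisions gives $\iota\equiv0$.

*Step 2. Minimizing sequences generate the mixture.* Fix $\rho$ and take $u_n\in V_{ad}$ with $J^\rho(u_n)\to0$. Let $E_n=\{|u_n-w|<|u_n-v|\}$. Let $\tilde u_n$ equal $w$ on $E_n$ and $v$ elsewhere. Then $e_n=u_n-\tilde u_n$ satisfies $\|e_n\|_\sigma^\sigma=I_{G_0}(u_n)\to0$.

The weak formulation shows that $S_{0,0}$ is injective. Since $\gamma$ is bounded and $y_{u_n}\to\rho y_w$ in $L^2(Q)$, it follows that $\gamma(\cdot,u_n)\rightharpoonup\rho\gamma(\cdot,w)$ in $L^\sigma$. As $\gamma$ is Lipschitz in $u$, we also have

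$$\chi_{E_n}\gamma(\cdot,w)=\gamma(\cdot,\tilde u_n)\rightharpoonup\rho\gamma(\cdot,w).$$

Because $\gamma(\cdot,w)>0$ on $\{v\ne w\}$, we conclude that $\chi_{E_n}\to\rho$ weak-star in $L^\infty(\{v\ne w\})$. For every finite family $\varphi$ in $\mathcal F$, therefore,

$$I_\varphi(\tilde u_n)=I_\varphi(v)+\int_{E_n}[\varphi(\xi,w)-\varphi(\xi,v)]\,d\xi\to(1-\rho)I_\varphi(v)+\rho I_\varphi(w).$$

The sequence $I_\varphi(u_n)$ has the same limit, since

$$|\varphi(\cdot,u_n)-\varphi(\cdot,\tilde u_n)|\le|\varphi(\cdot,v+e_n)-\varphi(\cdot,v)|+|\varphi(\cdot,w+e_n)-\varphi(\cdot,w)|\to0\quad\text{in }L^1.$$

As $v$ and $\rho$ were arbitrary, $w$ is a centre. The last assertion of the theorem follows from this and Theorem 2.1. □

### 5.4. Proof of Theorem 2.4

So far the $\bar\beta_j$ are only elements of $Y_j^*$. We remove their singular parts by perturbing on small sets, an idea that goes back to the Dubovitskii–Milyutin theory of regular mixed constraints. Transversality controls the effect of such a perturbation on the other families.

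*Step 1. Test controls.* Fix $j$, a $\tau_j$-measurable set $B$, and $e\in Y_j$ with $|e|\le\delta\chi_B$. By (R) and measurable selection, there are $c\in\mathcal K_j$ and $\tau_j$-measurable convex weights $\alpha_l$ such that

$$\sum_l\alpha_l\,\mathbb E_j\Theta_j(\cdot,\bar y,w_l)=c-e.$$

Theorem 4.2 gives a control $\hat w\in\widetilde V_{ad}$, pasted from the $w_l$, with

$$\mathbb E_i\Theta_i(\cdot,\bar y,\hat w)=\sum_l\mathbb E_i\big[\alpha_l\Theta_i(\cdot,\bar y,w_l)\big]\qquad\text{for all }i.\tag{5.4}$$

Let $w=\hat w$ on $B$ and $w=v_k$ elsewhere, and put $\theta_k=\mathbb E_j\Theta_j(\cdot,y_k,v_k)$. The $Y_j$-component of $\mathcal G(y_k,w)-\mathcal G(y_k,v_k)$ equals

$$\chi_B(c-\theta_k)-e+O(\|y_k-\bar y\|_\infty).\tag{5.5}$$

Let $c_k$ be the pointwise projection of $\theta_k$ onto $K_j$. By (5.1), $\|c_k-\theta_k\|_\infty\le k^{-2}$. Testing (5.3) with $\chi_Bc+(1-\chi_B)c_k$ gives

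$$\langle\beta_{k,j},\chi_B(c-\theta_k)\rangle\le k^{-2}.$$

Denote by $D_k^\circ$ the vector $D(v_k,w)$ with the term (5.5) removed. Since $d(w,v_k)$ is uniformly bounded, (5.2) implies

$$\langle\beta_{k,j},e\rangle\le\varepsilon_k+\langle\zeta_k,D_k^\circ\rangle,\tag{5.6}$$

where $\varepsilon_k\to0$ does not depend on $B$ or $e$.

*Step 2. Integrability.* There is a nondecreasing function $\omega$, independent of $k$ and $e$, with $\omega(0+)=0$ and

$$\|D_k^\circ\|\le\omega(\mathbb P(B)).$$

Indeed, $w=v_k$ outside $B$, $|\hat w|\le\sum_l|w_l|$, and $(|v_k|^\sigma)$ is equi-integrable. This controls the increments of $\int G$ and $\int\Psi$. By (3.1) it also controls $\|z_{v_k,w}\|_\infty$, and the operators $\mathcal G'_y(y_k,v_k)$ are uniformly bounded. For $i\ne j$, the increment of $\mathbb E_i\Theta_i$ is at most $C\,\mathbb E_i\chi_B\le CM\,\mathbb P(B)$, by (A5) and (4.1).

Applying (5.6) with both signs, we obtain

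$$\delta\,|\langle\beta_{k,j},\chi_Be\rangle|\le\big(\varepsilon_k+\omega(\mathbb P(B))\big)\|e\|_\infty\tag{5.7}$$

for all $e\in Y_j$ and all $\tau_j$-measurable $B$. The limit $\bar\beta_j$ satisfies (5.7) without $\varepsilon_k$. It is thus countably additive and absolutely continuous, and we identify it with its $\tau_j$-measurable $L^1$ density with respect to $d\xi$.

Using (5.7) on the sets $\{|e_k-e|>\varepsilon\}$ also gives the following property:

$$e_k\text{ bounded in }Y_j\ \text{ and }\ e_k\to e\text{ in }L^1\quad\Longrightarrow\quad\langle\beta_{k,j},e_k\rangle\to\int_\Sigma\bar\beta_j\cdot e\,d\xi.\tag{5.8}$$

*Step 3. Passage to the limit.* Fix $w\in\widetilde V_{ad}$. The first three components of $\widehat{\mathcal G}(v_k)$ and $D(v_k,w)$ converge as in Section 5.2. Their $Y_j$-components are bounded and converge in $L^1$. By (5.8) we can pass to the limit in (5.2) and (5.3). This gives (2.1), the inequality $\langle\bar\zeta,D(\bar v,w)\rangle\ge0$, and

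$$\int_\Sigma\bar\beta_j\cdot\big(c-\mathbb E_j\Theta_j(\cdot,\bar y,\bar v)\big)\,d\xi\le0\qquad(c\in\mathcal K_j).$$

Localizing on $\tau_j$-measurable sets yields the pointwise normal cone condition.

For bounded $\phi$ we have $\int\bar\beta_j\cdot\mathbb E_j\phi=\int\bar\beta_j\cdot\phi$. The Green formula therefore shows, as in Section 5.2, that $\bar v$ minimizes the integral of $\mathcal H+\sum_j\bar\beta_j\cdot\Theta_j$ over $\widetilde V_{ad}$.

Take measurable selections $u_n$ of $V$ whose values are dense in $V(\xi)$. Compare $\bar v$ with the controls equal to $u_n$ on an arbitrary measurable subset of $\{|u_n|\le R\}$ and to $\bar v$ elsewhere. Continuity in the control variable gives the pointwise minimum condition.

*Step 4. Nontriviality.* Suppose $\bar\zeta=0$. By Step 2 of Section 5.2, $\nu_k,\lambda_k,\mu_k$ tend to zero in norm. Fix $j$ and choose $e_k\in Y_j$ with

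$$|e_k|\le\delta,\qquad\langle\beta_{k,j},e_k\rangle\ge\tfrac\delta2\|\beta_{k,j}\|.$$

Apply Step 1 with $B=\Sigma$ and $e=e_k$, and call the resulting control $\hat w_k$. The vectors $D_k^\circ$ are bounded in $\mathcal Z$.

Their $Y_i$-components are relatively compact in $L^1$. Indeed, $(z_{v_k,\hat w_k})$ is relatively compact in $C(\overline Q)$ by (3.2) and Lemma 3.1. The functions $\Theta_i(\cdot,y_k,v_k)$ and $\Theta'_{iy}(\cdot,y_k,v_k)$ converge in $L^1$. For $i\ne j$, the remaining term $\mathbb E_i\Theta_i(\cdot,y_k,\hat w_k)$ differs by $o(1)$ from the right-hand side of (5.4), which is relatively compact by (4.2).

These components therefore converge in $L^1$ along the ultrafilter. Since all $\bar\beta_i$ vanish, (5.8) gives $\langle\zeta_k,D_k^\circ\rangle\to0$. By (5.6), $\|\beta_{k,j}\|\to0$ for every $j$. This contradicts $\|\zeta_k\|=1$. □
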